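# The Optimal Shortlist Size for Quantization based Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between memory, recall and shortlist size in Maximum Inner Product Search (MIPS). A database of $n$ vectors is compressed to $R$ bits per coordinate, and each query is answered by a shortlist that must contain the exact maximizer with probability $\tau$. For every log-concave query distribution in dimension $d\gg\log^2 n$, the smallest shortlist that works for all databases has size $n^{4^{-R/\tau}+o(1)}$. Apart from finite precision, nothing is assumed about norms, margins or clusters in the data. The lower bound holds for arbitrary encodings. The upper bound is attained by product quantization of residuals: given suitable centers, which cost $o(d)$ bits per vector, any codebook with Gaussian distortion $D$ yields shortlists of size $n^{D+o(1)}$ and recall tending to one. For centered Gaussian queries, the index can be built in polynomial time and searched by table lookups.

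## 1 Introduction

Given a database $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and a query $q$ drawn from a distribution $\mathbf Q$, the MIPS problem asks for $x_q^*=\arg\max_{x\in X}q\cdot x$. Large systems solve it in two stages. They scan a compressed database to produce a shortlist, and then fetch the original vectors on that list. The size of the list needed for a given recall and bit budget is what a precision-recall curve measures.

Guo, Kumar, Choromanski and Simcha [1] introduced Quantization-based Inner Product (QUIP) search and evaluated it by such curves. Their theorems bound the error of one inner product. They also trained codebooks to preserve the maximizers of example queries, and left guarantees for that procedure open. This raises a basic question: how well can any quantizer preserve the maximizer when it knows the query distribution?

An error bound for inner products does not answer this question. The leading scores can be much closer to each other than the quantization error. A database can also contain clusters and nearly flat pieces at many scales.

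Our main result is that, for log-concave queries and worst-case data, the optimal shortlist at rate $R$ and recall $\tau$ has size

$$n^{4^{-R/\tau}+o(1)}.$$

Log-concave distributions include Gaussians, products of exponential or Laplace laws, and uniform distributions on convex bodies. The exponent is the same for all of them. We describe the index in Sec. 3 and state its guarantees and the matching lower bound in Sec. 4. There we also show that some assumption on the queries is necessary.

## 2 Related works

Product quantization of residuals, followed by re-ranking, was developed for search by Jégou, Douze and Schmid [2]. QUIP [1] measures quantization error using the second moments of the queries, and ScaNN [3] gives extra weight to high-scoring pairs. DRIVE [4] and RaBitQ [5] obtain unbiased estimates by rotating and rescaling, and RaBitQ selects candidates using an error bound. We use both devices.

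Optimal or nearly optimal bit complexities are known for estimating inner products [6, 7] and for approximate nearest neighbors [8]. These results allow an error in the score or distance. Xiao and Cao [9] bound the probability that quantization reverses a comparison in terms of the distribution of margins. Our guarantee concerns the exact maximizer and has no margin parameter.

The closest sharp results come from identification systems [10, 11] and compression for similarity queries [12]. In particular, Vu, Oechtering and Skoglund [11] characterize a trade-off involving list size. In the identification model, the records are independent samples and the query is a noisy copy of one record. Formally taking weak correlation in the Gaussian case already suggests the exponent $4^{-R}$. To our knowledge, this exponent was not known to be achievable for arbitrary databases, even with Gaussian queries.

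Several other ideas are borrowed. Comparing points with a random sample follows Clarkson [13]. Douze, Sablayrolles and Jégou [14] predict vectors from other database vectors. Our Gaussian construction sketches a convex program as in [15]. The change of variables from an exponential tilt to its mean comes from Klartag [16]. We combine it with Eldan's stochastic localization [17], in the information-theoretic form of [18].

## 3 Anchored quantization search

Throughout, $n\to\infty$, $\ell=\ln n$, $\ell\ll d\le n$, and $b\ge1$ is fixed. A *database* consists of $n$ distinct vectors with integer entries of absolute value at most $n^{5b}$. The distribution $\mathbf Q$ has a log-concave density whose mean and covariance satisfy $|\mu|\le n^b$ and $n^{-b}I\preceq\Sigma\preceq n^bI$. These bounds only keep all numbers within the range of $O(\log n)$ bits. Ties have probability zero.

Put
$$z=\Sigma^{-1/2}(q-\mu),\qquad \tilde x=\Sigma^{1/2}x,\qquad\text{so that}\qquad q\cdot x=\mu\cdot x+z\cdot\tilde x .$$
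The law $Q_0$ of $z$ is *isotropic*: it has mean zero and identity covariance. Let $\rho=\sqrt d+d^{1/4}$, and let $Q_1$ be $Q_0$ conditioned on $|z|\le\rho$. This event has probability $1-o(1)$ by (T1) in the appendix.

We search for the top $N=n^{o(1)}$ vectors. Fix a small $\epsilon>0$ and a finite codebook $\mathcal U\subset\mathbb R^{d_0}$, with rate and Gaussian distortion
$$R=\frac{\log_2|\mathcal U|}{d_0},\qquad D=\frac1{d_0}\,\mathbb E_{g\sim\mathcal N(0,I)}\min_{y\in\mathcal U}|g-y|^2\in(0,1).$$
Write $\alpha=1-D$. Constants $C$ may depend on $b$ and $\mathcal U$, but not on $\epsilon$. We take $n$ large in terms of $\epsilon$.

The index is built in three steps.

1. **Anchors.** Store exactly a uniformly random subset $A\subset X$ of size $\lceil n/(N\ell^2)\rceil$. Define the best anchor score and the *slack* of $x$ by
$$f_A(z)=\max_{a\in A}q\cdot a,\qquad s_x(z)=q\cdot x-f_A(z).$$
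The slack is concave in $z$.

2. **Centers.** Either discard $x$, or assign it a center $c_x$ and a radius $r_x\in[n^{-C},n^C]$ with $|\tilde x-c_x|\le r_x$. Two ways of doing this are described below.

3. **Residuals.** Draw one uniformly random orthogonal matrix $O$. For $v=\tilde x-c_x$ and $u=v/|v|$, quantize $\sqrt d\,Ou$ block by block using $\mathcal U$. Set any leftover coordinates to zero and call the result $y$. Discard $x$ if $|\sqrt d\,Ou-y|^2>(D+\epsilon)d$. Otherwise put
$$\hat v_x=\frac{|v|}{y\cdot Ou}\,O^Ty .$$
If $v=0$, put $\hat v_x=0$.

A retained vector enters the shortlist when
$$\mu\cdot x+z\cdot c_x+z\cdot\hat v_x-f_A(z)>-\epsilon\sqrt\ell\;r_x. \tag{1}$$

The record of $x$ contains the description of $c_x$, the code of $y$, and three scalars: $\mu\cdot x$, $r_x$ and the scale of $\hat v_x$. All stored scalars are polynomially bounded. We round them to $O(\log n)$ bits, so that the total rounding error in (1) is at most $r_x$ when $|z|\le\rho$. The anchors occupy $o(nd)$ bits.

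**Lemma 3.1.** *Fix $x$, its center and radius, and $z$ with $|z|\le\rho$. Step 3 discards $x$ with probability at most $Ce^{-\epsilon^2d/C}$. Conditional on retention, the error $\zeta=z\cdot(\hat v_x-v)$ satisfies*
$$\mathbb E e^{\lambda\zeta}\le\exp\big(\tfrac12\lambda^2r_x^2(D/\alpha+C\epsilon)\big)\qquad(\lambda\in\mathbb R).$$

*Proof.* Write $Ou=g/|g|$ with $g$ standard Gaussian. The distance from $g$ to the product codebook is 1-Lipschitz and has mean square at most $Dd+d_0$. Gaussian concentration of this distance and of $|g|$ proves the first claim.

On retention, the angle $\psi$ between $y$ and $Ou$ is acute and $\sin^2\psi\le D+\epsilon$. Given $Ou$, the vector $\hat v_x-v$ is uniform on the sphere of radius $|v|\tan\psi$ in $u^\perp$. A uniform unit vector $\xi$ in this space satisfies $\mathbb Ee^{w\cdot\xi}\le e^{|w|^2/(2(d-1))}$. This proves the second claim. ∎

### 3.1 Choosing centers from the query distribution

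Let $p_x=Q_1(s_x>0)$. Discard $x$ if $p_x<n^{-4}$. If $p_x>n^{-\epsilon}$, take $c_x=0$ and $r_x=\max(|\tilde x|,1)$.

For each remaining vector, consider the measure proportional to $e^{\lambda s_x}Q_1$, which favors the queries on which $x$ does well. For fixed $\lambda$, these measures belong to one exponential family, with parameter $\lambda\tilde x$. The decoder knows the family because it knows the anchors and $\mathbf Q$. We will show that its parameters of small relative entropy can be covered by $e^{o(d)}$ balls of a sharp radius. The record of $x$ names one of these balls. The choice of $\lambda$ is given in Sec. 6.4.

### 3.2 Choosing centers in polynomial time

Suppose $\mathbf Q=\mathcal N(0,\Sigma)$. Draw $n^2$ example queries, and discard $x$ unless it beats all anchors on at least one of them.

Draw a $k\times d$ standard Gaussian matrix $G$, where $k=\lceil C\ell/\epsilon^2\rceil$, and solve
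$$c_x\in\arg\min\big\{|G(\tilde x-c)|:\ c\in\operatorname{conv}\{\tilde a:a\in A\}\big\}. \tag{2}$$
By Carathéodory's theorem in $\mathbb R^k$, there is a solution that combines at most $k+1$ anchors. Store their indices and weights, and set $r_x=\max(|\tilde x-c_x|,n^{-b-7})$. At query time, $z\cdot c_x$ is a weighted sum of $k+1$ anchor scores.

## 4 Theoretical analysis

We first define the class of all methods with which the index competes. Proofs are in the appendix.

**Definition 4.1.** A *scheme of rate $R$* encodes a database into at most $Rnd$ bits. Its decoder maps these bits and a query to a list of indices. Both maps may depend on $\mathbf Q$, share randomness, and use unlimited computation. Let $L^*_{\mathbf Q}(R,\tau)$ be the least $L$ for which some scheme has lists of size at most $L$ and, for every database, lists $x^*_q$ with probability at least $\tau$.

**Theorem 4.1.** *Fix $R>0$ and $0<\tau<1$. If $d/\ell^2\to\infty$, then for every log-concave $\mathbf Q$ as in Sec. 3,*
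$$L^*_{\mathbf Q}(R,\tau)=n^{4^{-R/\tau}+o(1)}.$$

The upper bound follows from a guarantee that holds for every codebook and in a wider range of dimensions.

**Theorem 4.2.** *Suppose $d/\ell\to\infty$ and $N=n^{o(1)}$. Let $\mathcal U$ have rate $R$ and distortion $D$. Use the centers of Sec. 3.1, with $\epsilon\to0$ sufficiently slowly. For every database, each record takes $(R+o(1))d$ bits. With probability $1-o(1)$, the shortlist contains all of the exact top $N$ vectors and has size at most $n^{D+o(1)}$.*

Thus the $k$-means objective of the codebook becomes the exponent of the shortlist. For example, sign quantization gives the exponent $1-2/\pi\approx0.363$. The optimum at one bit per coordinate and recall tending to one is $1/4$.

The centers are cheap because of the following covering theorem. Here $\mathrm{KL}$ denotes relative entropy in nats.

**Theorem 4.3.** *Fix $\Gamma\ge1$ and $0<\epsilon<1$, and suppose $d/\ell\to\infty$. For any continuous function $H$, let $P_\theta\propto e^{\theta\cdot z-H(z)}Q_1$. Let $\Theta\subset\mathbb R^d$ be a finite nonempty set on which $\mathrm{KL}(P_\theta\|Q_1)\le K\le\Gamma\ell$. For large $n$, uniformly in $H$ and $\Theta$, the set $\Theta$ is covered by at most $1+e^{\epsilon d}\ln|\Theta|$ balls of radius $\sqrt{2K}+\epsilon\sqrt\ell$.*

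For the standard Gaussian measure and $H=0$, the relative entropy is $|\theta|^2/2$, which explains the radius. We do not know how to compute these covers efficiently. For Gaussian queries they can be avoided.

**Theorem 4.4.** *If $\mathbf Q=\mathcal N(0,\Sigma)$ and $d/\ell^2\to\infty$, the conclusions of Theorem 4.2 hold with the centers of Sec. 3.2. The index is built in polynomial time. A query uses $\lfloor d/d_0\rfloor$ table lookups and additions per vector, and $O(d^2)+o(nd)$ other arithmetic operations in total.*

Finally, an assumption on the queries is needed for any sublinear shortlist.

**Theorem 4.5.** *For even $d$, there is a finitely supported query distribution $\mathbf Q$ such that $L^*_{\mathbf Q}(R,\tau)=\Omega(n)$ for all fixed $R>0$ and $0<\tau<1$.*

## 5 Conclusion

For log-concave queries, random data is the hardest to compress for exact inner product search, at the level of the shortlist exponent. An ordinary product codebook attains the optimal exponent once $o(d)$ bits per vector are spent on a suitable center. No other training objective can improve this worst-case exponent.

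The results are asymptotic, and we have not tested the index experimentally. Two questions remain: whether the centers can be computed efficiently for all log-concave queries, and whether the lower bound extends to $\log n\ll d\lesssim\log^2n$.

## 6 Appendix

### 6.1 Preliminary estimates

We use the following known results. The constants in this subsection are universal.

- **(T1) Thin shell [19].** An isotropic log-concave $y\in\mathbb R^k$ satisfies $\operatorname{Var}|y|^2\le C_0k$.
- **(T2) Slicing [20].** Its density is at most $C^k$.
- **(T3) Localization [21, Theorem 1.2 and (3.13)].** If $z\sim Q_0$, $g$ is an independent standard Gaussian, and $0<t\le1/(C\ln^2d)$, then $\mathbb E\|\operatorname{Cov}(z\mid tz+\sqrt t\,g)\|_{\rm op}\le C$. The regularity assumption in [21] is removed by approximation and Fatou's lemma.
- **(T4) One dimension.** A real log-concave variable $\xi$ of variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb E\exp(|\xi-\mathbb E\xi|/(C\sigma))\le2$.
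- **(T5) Entropy inequality.** $\mathbb E_PF\le\mathrm{KL}(P\|\nu)+\ln\mathbb E_\nu e^F$.

**Lemma 6.1.** *If $P$ has finite covariance and $\mathrm{KL}(P\|Q_0)\le K$, then*
$$\ln\det\operatorname{Cov}(P)\ge-C\big(K+\sqrt{dK}\big).$$

*Proof.* Let $y\in\mathbb R^k$ be symmetric, isotropic and log-concave. We first show that
$$\ln\mathbb Ee^{-u|y|^2}\le-uk+C_0ku^2/2\qquad(u\ge0). \tag{3}$$
Lower deviation bounds of this kind, proved by Gaussian tilting, are due to Brazitikos and Milman [22]. We include the short symmetric case.

Tilt the law of $y$ by $e^{-u|y|^2}$. The result is centered and log-concave. Let $S_u$ be its covariance and put $a(u)=k-\operatorname{tr}S_u$, so that $a'=\operatorname{Var}_u|y|^2$. By Cauchy–Schwarz and (T1),
$$-(\ln\det S_u)'=\operatorname{Cov}_u\big(y^TS_u^{-1}y,\,|y|^2\big)\le\sqrt{C_0k\,a'(u)}.$$
Integrating gives $a(u)\le-\ln\det S_u\le\sqrt{C_0ku\,a(u)}$, so $a(u)\le C_0ku$. The left side of (3) has derivative $-k+a(u)$, and (3) follows.

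Now choose $k$ orthonormal eigenvectors of $\operatorname{Cov}(P)$, with eigenvalues $\sigma_i$, and let $\Pi$ project onto their span. Take $y=\Pi(z-z')/\sqrt2$. Apply (T5) to $P\otimes P$, $Q_0\otimes Q_0$ and $F=-u|y|^2$. Using (3) and optimizing over $u$ gives
$$\sum_{i=1}^k(1-\sigma_i)\le2\sqrt{C_0kK}.$$
Hence the eigenvalues in $[1/2,1)$ contribute at least $-4\sqrt{C_0dK}$ to the log determinant. Also, the number $k_0$ of eigenvalues below $1/2$ is at most $16C_0K$.

By (T2), the marginal of $P$ on these last $k_0$ directions has differential entropy at least $-K-Ck_0$. This entropy is at most $\frac12\sum\ln(2\pi e\sigma_i)$. These eigenvalues therefore contribute at least $-CK$. ∎

Write $m(P)$ for the mean of $P$, and $\mathbb B$ for the unit ball.

**Lemma 6.2.** *Let $\nu$ be a probability measure on $\rho\mathbb B$, and let $\mathcal M_K(\nu)=\{m(P):\mathrm{KL}(P\|\nu)\le K\}$. Uniformly in $\nu$ and $K,u\ge0$,*
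$$\operatorname{vol}(\mathcal M_K(\nu)+u\mathbb B)\le e^{o(d)}(2\pi e/d)^{d/2}\big(\sqrt{2K}+u\big)^d.$$

*Proof.* For a standard Gaussian $g$ and any $t>0$, (T5) and Jensen's inequality give
$$\mathbb E\sup_{m\in\mathcal M_K(\nu)}g\cdot m\le K/t+t\rho^2/2.$$
The minimum over $t$ is $\rho\sqrt{2K}$. Urysohn's inequality bounds the volume of a bounded convex set $F$ by $\operatorname{vol}(\mathbb B)\,(\mathbb E\sup_{m\in F}g\cdot m/\mathbb E|g|)^d$. Apply it with $\mathbb E|g|\ge\sqrt{d-1}$ and $\operatorname{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$. ∎

### 6.2 Covering exponential tilts - proof of Theorem 4.3

It suffices to show that one ball of the stated radius covers a fraction $e^{-\epsilon d}$ of any nonempty subset of $\Theta$. Greedy covering then proves the theorem.

Let $\theta$ be uniform on such a subset. Set $t=M\ell/d$, where the constant $M$ will be chosen last. Draw $z\sim P_\theta$ and an independent standard Gaussian $g$, and put
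$$U=\theta+tz,\qquad Y=U+\sqrt t\,g.$$
By Bayes' rule, the law of $z$ given $(\theta,Y)$ is
$$\hat P_Y\propto e^{Y\cdot z-t|z|^2/2-H(z)}Q_1,$$
which does not depend on $\theta$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\hat P_Y\|Q_1)=\mathbb E\,\mathrm{KL}(P_\theta\|Q_1)+I(z;Y\mid\theta)\le K+t\rho^2/2=:K'.$$
Note that $K'=o(d)$.

The map $Y\mapsto m(\hat P_Y)$ is the gradient of a smooth strictly convex function. It is therefore injective, and its Jacobian matrix is $\operatorname{Cov}(\hat P_Y)$. Replacing $Q_1$ by $Q_0$ changes the relative entropy by $o(1)$. By Lemma 6.1 and Jensen's inequality, the differential entropy $h$ satisfies
$$h(Y)=h(m(\hat P_Y))-\mathbb E\ln\det\operatorname{Cov}(\hat P_Y)\le h(m(\hat P_Y))+o(d).$$

Let $j=1+\lfloor\mathrm{KL}(\hat P_Y\|Q_1)\rfloor$. This positive integer has mean at most $K'+1$, so its entropy is at most $1+\ln(K'+1)$. Given $j$, the mean $m(\hat P_Y)$ lies in $\mathcal M_j(Q_1)$. Lemma 6.2 and Jensen's inequality yield
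$$h(Y)\le\frac d2\ln\frac{4\pi e(K'+1)}d+o(d).$$
Subtracting $h(Y\mid U)=\frac d2\ln(2\pi et)$, we obtain
$$I(U;Y)\le\frac d2\ln\Big(1+\frac{2K}{td}\Big)+o(d)\le\frac Kt+o(d). \tag{4}$$

The I-MMSE identity [23] states that $I(U;Y)=\frac12\int_0^{1/t}\operatorname{mmse}(s)\,ds$. Here $\operatorname{mmse}(s)$ is the least mean squared error in estimating $U$ from $\sqrt s\,U+g$. This function is nonincreasing. Thus, for $c(Y)=\mathbb E[U\mid Y]$,
$$\mathbb E|U-c(Y)|^2\le2t\,I(U;Y)\le2K+o(\ell).$$
Also $|U-\theta|\le t\rho=o(\sqrt\ell)$. Hence $\mathbb E|\theta-c(Y)|\le\sqrt{2K}+o(\sqrt\ell)$, and Markov's inequality gives
$$\mathbb P\big(|\theta-c(Y)|\le\sqrt{2K}+\epsilon\sqrt\ell\big)\ge\eta:=\frac{\epsilon}{2(\sqrt{2\Gamma}+1)}.$$

Let $\pi_*$ be the largest fraction of the subset covered by one ball of this radius. If $\theta$ and $Y$ were independent, the last event would have probability at most $\pi_*$. Data processing and (4) give
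$$\eta\ln(1/\pi_*)-\ln2\le I(\theta;Y)\le I(U;Y)\le\Gamma d/M+o(d).$$
Taking $M=2\Gamma/(\epsilon\eta)$ gives $\pi_*\ge e^{-\epsilon d}$ for large $n$. ∎

### 6.3 From centers to shortlists

Let $Q_*$ be either $Q_0$ or $Q_1$, and put $p_x=Q_*(s_x>0)$. Call the center of $x$ *good* if some $\lambda>0$ satisfies $\lambda r_x\le C\sqrt\ell$ and
$$\ln\mathbb E_{Q_*}e^{\lambda\min(s_x,0)}+\frac D{2\alpha}\lambda^2r_x^2\le\alpha\ln p_x+C\epsilon\ell. \tag{5}$$

**Lemma 6.3.** *Suppose that the sum of $p_x$ over the vectors discarded in Step 2 has expectation $o(1)$. Suppose also that, with probability $1-o(1)$, every vector retained in Step 2 with $p_x\le n^{-\epsilon}$ has a good center. Then, with probability $1-o(1)$, the shortlist contains the top $N$ vectors and has size at most $n^{D+C\epsilon}$.*

*Proof.* At a cost of $o(1)$ in probability, draw $z$ from $Q_*$ and consider only $|z|\le\rho$. For a fixed query, the expected number of vectors that beat all anchors is $(n-|A|)/(|A|+1)$. Therefore
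$$\mathbb E\sum_xp_x\le N\ell^2=n^{o(1)}. \tag{6}$$

The probability that one of the top $N$ vectors is an anchor is at most $N|A|/n=o(1)$. Otherwise they all have positive slack. A retained vector with positive slack fails (1) only if $\zeta\le-(\epsilon\sqrt\ell-1)r_x$. By Lemma 3.1 this has probability at most $n^{-\epsilon^2/C}$. The expected number of unlisted vectors with positive slack is thus at most
$$o(1)+N\ell^2\big(Ce^{-\epsilon^2d/C}+n^{-\epsilon^2/C}\big)=o(1).$$

For the list size, condition on Steps 1 and 2. At most $n^\epsilon\sum_xp_x$ vectors have $p_x>n^{-\epsilon}$. Any listed vector has either $s_x>0$ or
$$\min(s_x,0)+\zeta\ge-(\epsilon\sqrt\ell+1)r_x.$$
If its center is good, the exponential Markov inequality, Lemma 3.1 and (5) bound its listing probability by $p_x+p_x^\alpha n^{C\epsilon}$. Hölder's inequality gives $\sum_xp_x^\alpha\le n^D(\sum_xp_x)^\alpha$. Now (6) and Markov's inequality finish the proof. ∎

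We need one more estimate. For $x\notin A$ and $a\in A$, the log-concave variable $q\cdot(x-a)$ has variance at least $n^{-b}$. By (T4) and a union bound, $Q_*(0<s_x\le u)\le2n^{1+b/2}u$. Consequently,
$$p_x\ge n^{-4}\quad\Longrightarrow\quad Q_*(s_x>n^{-b-6})\ge p_x/2. \tag{7}$$

### 6.4 Log-concave queries - proof of Theorem 4.2

Take $Q_*=Q_1$. The discarded vectors have $\sum p_x\le n^{-3}$. It remains to give a good center to each $x$ with $p_x=e^{-J}$, where $\epsilon\ell\le J\le4\ell$. Define
$$\phi(\lambda)=-\ln\mathbb E_{Q_1}e^{\lambda s_x},\qquad K(\lambda)=\phi(\lambda)-\lambda\phi'(\lambda)\qquad(\lambda>0).$$
Then $\phi\le J$. The function $K(\lambda)$ is the relative entropy, with respect to $Q_1$, of the measure proportional to $e^{\lambda s_x}Q_1$. It is nondecreasing because $\phi$ is concave.

**A tilt that captures $p_x$.** Since $s_x$ is concave, Prékopa's theorem shows that $u\mapsto Q_1(s_x>u)$ is log-concave. By (7) it is positive near zero. A supporting line of its logarithm at zero gives
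$$Q_1(s_x>u)\le e^{-J-\beta u}\qquad(u\in\mathbb R).$$
Letting $u\to-\infty$ shows that $\beta>0$. Thus $J+\beta s_x$ is stochastically dominated by a standard exponential variable. For $\lambda_*=(1-1/J)\beta$, it follows that
$$\phi(\lambda_*)\ge J-1-\ln J. \tag{8}$$
By (7), $\lambda_*\le n^C$. Since $|s_x|\le n^C$ on $\rho\mathbb B$, inequality (8) also gives $\lambda_*\ge n^{-C}$.

**The scale of the cover.** Put $\lambda_1=\alpha\lambda_*$. We have $(\phi(\lambda)/\lambda)'=-K(\lambda)/\lambda^2$. By the mean value theorem there is $\lambda_2\in(\lambda_1,\lambda_*)$ such that, with $\kappa=K(\lambda_2)/\lambda_2^2$,
$$\phi(\lambda_1)=\alpha\phi(\lambda_*)+\alpha D\kappa\lambda_*^2. \tag{9}$$
In particular, $\kappa\lambda_*^2\le4\ell/(\alpha D)$.

Round $\lambda_2$ down to an integer power $\lambda_0$ of $1+\epsilon$, and put $K_0=\lceil K(\lambda_0)\rceil$. Then $K_0\le\kappa\lambda_2^2+1\le C\ell$.

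Apply Theorem 4.3 with $H=\lambda_0f_A$. Let $\Theta$ consist of all points $\lambda_0\tilde y$ whose tilt has relative entropy at most $K_0$, where $y$ ranges over the entire allowed integer box. This set contains $\lambda_0\tilde x$, and $\ln|\Theta|\le Cd\ell$. It depends only on $(\mathbf Q,A,\lambda_0,K_0)$, so the encoder and decoder can agree on a cover.

Store $\lambda_0$, $K_0$ and the index of a ball containing $\lambda_0\tilde x$. This takes at most $2\epsilon d$ bits. Dividing the ball by $\lambda_0$ defines $c_x$ and
$$r_x=\big(\sqrt{2K_0}+\epsilon\sqrt\ell\big)/\lambda_0\in[n^{-C},n^C].$$

**The center is good.** Since $\lambda_1<\lambda_2\le(1+\epsilon)\lambda_0$,
$$\lambda_1r_x\le\lambda_1\sqrt{2\kappa}+C\epsilon\sqrt\ell\le C\sqrt\ell .$$
By (9) and (8), the left side of (5) at $\lambda=\lambda_1$ is at most
$$-\phi(\lambda_1)+\alpha D\kappa\lambda_*^2+C\epsilon\ell=-\alpha\phi(\lambda_*)+C\epsilon\ell\le-\alpha J+C\epsilon\ell.$$
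Lemma 6.3 now applies. All estimates are uniform in $X$ and $\mathbf Q$, so we may let $\epsilon\to0$ sufficiently slowly. ∎

### 6.5 Gaussian queries - proof of Theorem 4.4

Take $Q_*=Q_0=\mathcal N(0,I)$. The expected sum of $p_x$ over discarded vectors is $\mathbb E\sum_xp_x(1-p_x)^{n^2}\le1/n$. The probability of retaining any vector with $p_x<n^{-4}$ is also at most $1/n$.

Fix $x$ with $p_x\ge n^{-4}$. Let $c_*$ be the nearest point to $\tilde x$ in $\mathcal C=\operatorname{conv}\{\tilde a:a\in A\}$. Write $\tilde x-c_*=r_*u$ with $|u|=1$. Since $s_x(z)\le r_*\,u\cdot z$, (7) and the Gaussian tail bound give $r_*\ge n^{-b-7}$.

**The sparse center is nearly the nearest point.** Let
$$S=\{(c-\tilde x)/|c-\tilde x|:c\in\mathcal C\}.$$
The function $z\mapsto\max_{y\in S}z\cdot y$ is 1-Lipschitz, and it is negative whenever $s_x(z)>0$. If $w$ is its mean, Gaussian concentration gives $p_x\le e^{-w^2/2}$. Hence $w\le\sqrt{8\ell}$.

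Gordon's theorem [24] states that, with probability at least $1-2e^{-t^2/2}$, every $y\in S$ satisfies
$$\big||Gy|-\mathbb E|g_k|\big|\le w+t,$$
where $g_k$ is standard Gaussian in $\mathbb R^k$. Take $t=2\sqrt\ell$ and a union bound over $x$. Our choice of $k$ and the minimality in (2) give $r_x\le(1+\epsilon)r_*$ for all these vectors, with probability $1-o(1)$.

**The center is good.** Suppose also that $p_x\le n^{-\epsilon}$. Write $p_x=\bar\Phi(T)$, where $\bar\Phi$ is the standard normal tail. Then $T^2/2=-\ln p_x-O(\ln\ell)$.

The nearest-point property gives $u\cdot(\tilde x-\tilde a)\ge r_*$ for every anchor. Thus $s_x(z+tu)\ge s_x(z)+tr_*$ for $t\ge0$. By the Neyman–Pearson lemma,
$$Q_0(s_x>-tr_*)\le\mathbb P\big(s_x(z+tu)>0\big)\le\bar\Phi(T-t).$$
So $\min(s_x,0)/r_*$ is stochastically dominated by $\mathcal N(-T,1)$. With $\lambda=\alpha T/r_*$, we have $\lambda r_x\le C\sqrt\ell$, and the left side of (5) is at most
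$$-\alpha T^2+\tfrac12\alpha^2T^2+\tfrac12(1+\epsilon)^2\alpha DT^2\le-\tfrac12\alpha T^2+C\epsilon\ell.$$
Lemma 6.3 applies.

Each center takes $O(\ell^2/\epsilon^2)=o(d)$ bits and is evaluated in $o(d)$ operations. Problem (2) is a convex quadratic program, and Carathéodory's reduction uses Gaussian elimination. A query transforms $q$ in $O(d^2)$ operations, scores the anchors in $o(nd)$ operations, and builds the tables in $O(d)$ operations. Letting $\epsilon\to0$ slowly completes the proof. ∎

### 6.6 Optimality - proof of Theorem 4.1

**Upper bound.** Choose $\tau'\in(\tau,1)$ and $R'<R/\tau'$. By Shannon's rate-distortion theorem, there are fixed codebooks of rate at most $R'$ with distortion arbitrarily close to $4^{-R'}$. Apply Theorem 4.2 with $N=1$, and truncate any oversized list. Keep the anchors, but store only a random fraction $\tau'$ of the records. The total size is at most $Rnd$ and the recall is at least $\tau'-o(1)$. Let $\tau'\downarrow\tau$ and $R'\uparrow R/\tau$.

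**Lower bound.** Fix $0<E<4^{-R/\tau}$, and put $a=R/\log_4(1/E)$. Then $a<\tau$. We construct a random database on which every deterministic scheme with lists of size at most $n^E$ has expected recall at most $a+o(1)$. Conditioning on the shared randomness extends this to all schemes.

Let $\gamma$ be the standard Gaussian measure. By (T1), the shell $\mathcal S=\{z:\,||z|-\sqrt d|\le d^{1/4}\}$ has $Q_0$-measure $1-o(1)$.

*Step 1: the database.* Draw $g_1,\dots,g_n$ independently from $\gamma$. Let $u$ be a unit vector parallel to $\Sigma^{-1/2}\mu$, arbitrary if $\mu=0$. Obtain $x_i$ by rounding
$$n^{3b}\,\Sigma^{-1/2}\big(g_i-(g_i\cdot u)u\big)$$
to integers. This is a valid database with probability $1-o(1)$. For $z\in\mathcal S$,
$$n^{-3b}q\cdot x_i=z\cdot g_i-(z\cdot u)(g_i\cdot u)+o(1).$$
The largest perturbation is $O(\sqrt\ell)$ in probability. By Gaussian extreme value asymptotics, the gap between the two largest values of $z\cdot g_i$ is of order $\sqrt{d/\ell}$ in probability. Since $d\gg\ell^2$, we may regard $\arg\max_i z\cdot g_i$ as the winner, at a cost of $o(1)$ in recall.

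*Step 2: the vectors win almost equally often.* For independent $z,z'\sim Q_0$, (T4) applied conditionally on $z$ gives
$$\mathbb E\big[e^{4\ell|z\cdot z'|/d};\ z,z'\in\mathcal S\big]\le1+O(\ell/\sqrt d)=1+o(1). \tag{10}$$
Let $w_i=Q_0(z\in\mathcal S,\ i\text{ wins})$. For fixed $z,z'\in\mathcal S$, the two normalized score vectors are standard Gaussians in $\mathbb R^n$ with correlation $\varrho$, where $|\varrho|\le2|z\cdot z'|/d$. By Gaussian hypercontractivity, $i$ wins for both with probability at most
$$n^{-2/(1+|\varrho|)}\le n^{-2}e^{2\ell|\varrho|}.$$
So (10) gives $\mathbb E\sum_iw_i^2\le(1+o(1))/n$. Since $\sum_iw_i=1-o(1)$, Cauchy–Schwarz yields
$$\mathbb E\sum_i|w_i-1/n|=o(1). \tag{11}$$

*Step 3: typical vectors.* Define $T$ by $\bar\Phi(T)=\ell/n$, so that $T^2\le2\ell$ and $T^2\sim2\ell$. Put $\delta=T/\sqrt d$, and define probability measures
$$P_g(dz)=Z(g)^{-1}e^{\delta g\cdot z-\delta^2|z|^2/2}\,Q_0(dz).$$
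Call $g$ *typical* if
$$|g|^2\ge d-d^{2/3},\qquad Z(g)\le2,\qquad\|\operatorname{Cov}(P_g)\|_{\rm op}\le\sqrt\ell,\qquad\mathrm{KL}(P_g\|Q_0)\le\sqrt{\ell d}.$$
We claim that $g\sim\gamma$ is typical with probability $1-o(1)$.

Let $Z_0(g)$ be the part of the normalizing integral $Z(g)$ taken over $\mathcal S$. Then $\mathbb E_\gamma Z=1$ and $\mathbb E_\gamma Z_0=1-o(1)$. By (10),
$$\mathbb E_\gamma Z_0^2=\mathbb E\big[e^{\delta^2z\cdot z'};\ z,z'\in\mathcal S\big]\le1+o(1).$$
Hence $\mathbb E_\gamma|Z-1|=o(1)$.

The measure $Z\gamma$ is the law of $\delta z+g'$, with $g'$ an independent standard Gaussian, and $P_g$ is the corresponding posterior of $z$. Under this law, (T3) bounds the expected operator norm by $C$. The expected relative entropy is $I(z;\delta z+g')\le\delta^2d/2\le\ell$. Markov's inequality and $\mathbb E_\gamma|Z-1|=o(1)$ give the last three conditions. Concentration of $|g|^2$ gives the first.

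*Step 4: one set of queries serves few vectors.* Put
$$F_g=\{z\in\mathcal S:g\cdot z\ge T|z|\}.$$
For $W\subset\mathcal S$ with $Q_0(W)\le\ell n^{E-1}$, let $V(W)$ be the set of typical $g$ with $Q_0(W\cap F_g)\ge1/(n\ell)$. We show that, uniformly in $W$,
$$\gamma(V(W))\le E^{d/2}e^{o(d)}. \tag{12}$$

Take $g\in V(W)$. Let $\nu$ and $\nu_g$ be $Q_0$ conditioned on $W$ and on $W\cap F_g$, respectively. Then
$$\mathrm{KL}(\nu_g\|\nu)\le K:=E\ell+2\ln\ell.$$
On $F_g$ we have
$$\delta g\cdot z-\tfrac12\delta^2|z|^2\ge\tfrac12T^2-\tfrac12(T-\delta|z|)^2\ge\tfrac12T^2-1.$$
Also $e^{T^2/2}\ge n/(C\ell^{3/2})$. Therefore $d\nu_g/dP_g\le C\ell^{5/2}$. The measure $P_g$ is log-concave, so (T4) and (T5), applied to each linear functional, give
$$|m(\nu_g)-m(P_g)|\le C\ell^{1/4}\ln\ell=o(\sqrt\ell).$$

Thus $g\mapsto m(P_g)$ maps $V(W)$ into $\mathcal M_K(\nu)+o(\sqrt\ell)\mathbb B$. This map is injective. By Lemma 6.1, its Jacobian determinant at a typical point is at least $\delta^de^{-o(d)}$. Lemma 6.2 and $\delta^2d\sim2\ell$ now give
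$$\operatorname{vol}V(W)\le(2\pi eE)^{d/2}e^{o(d)}.$$
The Gaussian density at a typical point is at most $(2\pi e)^{-d/2}e^{o(d)}$. This proves (12).

*Step 5: counting encodings.* For a fixed encoding, let $W_i\subset\mathcal S$ be the set of queries on which $i$ is listed. Since $\sum_iQ_0(W_i)\le n^E$, at most $n/\ell$ indices have $Q_0(W_i)>\ell n^{E-1}$. Call them *frequent*. Call any other index *served* if $g_i\in V(W_i)$.

Fix $a'\in(a,\tau)$. The $g_i$ are independent and $E^{1/2}=2^{-R/a}$. By (12), the probability that some encoding serves at least $a'n$ indices is at most
$$2^{Rnd+1}\,2^n\big(E^{d/2}e^{o(d)}\big)^{a'n}=2^{-Rnd(a'/a-1)+o(nd)}=o(1).$$
So, with probability $1-o(1)$, at most $(a'+o(1))n$ indices are served, frequent or atypical. By (11), they contribute at most $a'+o(1)$ to the expected recall.

Except with probability $Q_0(\mathcal S^c)+(1-\ell/n)^n=o(1)$, the winner $i$ satisfies $z\in F_{g_i}$. Every remaining index has $Q_0(W_i\cap F_{g_i})<1/(n\ell)$. Together these indices contribute at most $1/\ell+o(1)$. The expected recall is therefore at most $a'+o(1)<\tau$. Letting $E\uparrow4^{-R/\tau}$ completes the proof. ∎

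### 6.7 Arbitrary queries - proof of Theorem 4.5

Split the coordinates into $d/2$ pairs. A query chooses a pair $j$ and an integer $k\in\{1,\dots,n\}$ uniformly. It equals $(2k,-1)$ on that pair and zero elsewhere.

For independent random permutations $\pi_j$, let the $j$th pair of $x_i$ be $(\pi_j(i),\pi_j(i)^2)$. Its score is $k^2-(k-\pi_j(i))^2$, so the winner is $\pi_j^{-1}(k)$.

Fix the shared randomness and an encoding, with lists of size at most $L<n/e$. Any specified $m$ queries from one pair are all answered correctly with probability at most $L^m(n-m)!/n!\le(eL/n)^m$. Different pairs are independent. The probability that some encoding answers at least a fraction $\tau/2$ of all queries is therefore at most
$$2^{Rnd+1}\,2^{nd/2}\,(eL/n)^{\tau nd/4}.$$
This is $o(1)$ when $L/n$ is a sufficiently small constant. The expected recall is then below $\tau$. ∎
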